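# Exact Misspecified Performance and Recursive Minimax Robust Quickest Change Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix cumulative sum (MCUSUM) algorithm diagnoses a change when all statistics attached to one change-type are large. Existing guarantees for misspecified designs treat these statistics one at a time. We determine their joint effect by computing the exponents of the mean times to false alarm and false isolation. It follows that finitely many deliberately misspecified statistics can be asymptotically minimax for pre-change uncertainty sets of arbitrary shape. For $N$-dimensional Gaussian observations with known post-change means, $O(N)$ statistics per type suffice, and this order is optimal. Gaussian designs certified one statistic at a time need exponentially many to guarantee a fixed fraction of the optimal rate.

## I. Introduction

In quickest change diagnosis, an observer must detect a change and name its type, with little delay and few errors. The standard recursive solution is the MCUSUM algorithm, which announces a type once every CUSUM statistic supporting it exceeds a threshold. The distributions used to build these statistics are seldom the true ones. In this paper we ask exactly what this misspecification costs, and whether it can be put to use.

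Nikiforov [2] formulated the problem and gave a non-recursive asymptotic solution. Oskiper and Poor [3] introduced the MCUSUM algorithm and proved it asymptotically optimal for known distributions. Molloy [1], extending [4], bounded its misspecified performance and proved a minimax property under *dual stochastic boundedness*. These results assign to each competing hypothesis a single statistic that must exclude it unaided, and [1] suggests that performance is likely to be poor when this fails. Warner and Fellouris [5], [6] bound the errors of related algorithms for known distributions.

Uncertain distributions that admit no least favourable pair are usually handled by optimising or integrating over the uncertainty set while the algorithm runs [7]–[9]. Several CUSUM statistics are known to act together in Mei's unanimity rule [10], which is asymptotically optimal for independent sensors. The underlying rare event is a multivariate ruin problem. Its exponent is known when the components cross together [11], and has been studied for two components that cross at different times [12], [13]. False isolation is harder, since the wrong statistics must cross before the correct ones.

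This paper makes two contributions.

1. We find the false alarm exponent of every design. We also find the false isolation exponent, except in degenerate cases where it can depend on tie-breaking. Each is a minimum of finitely many convex programs.
2. We derive from these exponents a weaker boundedness condition, and use it to construct finite recursive minimax algorithms for non-convex pre-change sets. To our knowledge, no such construction was available for general multivariate sets.

Section II states the problems, Section III computes the exponents, and Section IV treats robust design. Section V gives an example and Section VI concludes.

## II. Problem Statement

Independent observations $Y_1,Y_2,\ldots$ have law $\nu_0$ before an unknown time $\lambda$, and one of the laws $\nu_1,\dots,\nu_J$ from then on. We write $P^\mu$ and $E^\mu$ when all observations have law $\mu$, and $D(\cdot\|\cdot)$ for relative entropy. A procedure consists of a stopping time $T$ and a decision $d\in\{1,\dots,J\}$. As in [1], [2], its delay is
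$$W=\max_{1\le j\le J}\ \sup_{\lambda\ge1}\ \operatorname{ess\,sup}E_\lambda^{\nu_0,\nu_j}\big[(T-\lambda+1)^+\mid Y_1,\dots,Y_{\lambda-1}\big].$$
Restart the procedure after each alarm, and let $T_{d=j}$ be the time of the first alarm of type $j$. The mean time to false alarm or false isolation is
$$F=\min_{0\le i\le J}F_i,\qquad F_i=\min_{j\ge1,\ j\ne i}E^{\nu_i}[T_{d=j}].$$
When $E^\mu[T]<\infty$, Wald's identity gives
$$E^\mu[T_{d=j}]=E^\mu[T]/P^\mu(d=j).\tag{1}$$
Our first problem is to find the *rate* $\lim(\log F)/W$ of an arbitrary MCUSUM algorithm as its threshold grows.

In the robust problem, $\nu_i$ is known only to lie in a set $\mathcal P_i$. We require $F\ge\gamma$ for every choice of laws and seek to minimise the largest $W$. Put
$$I=\inf\{D(\nu\|\mu):\ \nu\in\mathcal P_j,\ \mu\in\mathcal P_i,\ j\ge1,\ i\ne j\}.$$
For fixed laws with positive and finite relative entropies, $F\ge\gamma$ forces
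$$W\ge(1-o(1))\frac{\log\gamma}{\min_{j\ge1,\,i\ne j}D(\nu_j\|\nu_i)}$$
as $\gamma\to\infty$ [2]. A feasible procedure with $\sup W\le(1+o(1))(\log\gamma)/I$ is therefore asymptotically minimax, and we use the term in this sense. Our second problem is to achieve this with finitely many CUSUM recursions.

## III. Misspecified Quickest Change Diagnosis

### A. The MCUSUM Algorithm

A *design* gives each type $j$ a finite list of real functions $(f_l)_{l\in L_j}$, called *scores*. The index sets $L_j$ are disjoint, and $n_j=|L_j|$. The statistics are
$$S_0^l=0,\qquad S_k^l=\big(S_{k-1}^l+f_l(Y_k)\big)^+ .$$
Rule $j$ stops when $\min_{l\in L_j}S_k^l\ge h$. The algorithm stops with the first rule to do so and announces its type. Ties are broken in any fixed way.

In [1], each list consists of $J$ log-likelihood ratios. We allow any length. Working with scores changes nothing else of substance, because a score that takes both signs is the log-likelihood ratio of some pair of laws. We assume throughout that the scores have all exponential moments under the data laws. This covers Gaussian mean models and clipped scores.

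Define $\Delta_j(\mu)=\min_{l\in L_j}E^\mu[f_l]$. The statistics are nondecreasing in their initial values, so $W=\max_{i\ge1}E^{\nu_i}[T]$. For every $j$ and $s>0$, Markov's inequality gives
$$P^\mu(T>k)\le e^{sh}\sum_{l\in L_j}\big(E^\mu[e^{-sf_l}]\big)^k.\tag{2}$$
Since $S_k^l/k\to(E^\mu[f_l])^+$ almost surely, we have
$$\lim_{h\to\infty}\frac{E^\mu[T]}{h}=\frac1{\max_j\Delta_j(\mu)^+}.\tag{3}$$
Here (2) supplies uniform integrability when the limit is finite, and Fatou's lemma applies otherwise. It remains to analyse $F$.

### B. Relative Entropy and Error Scenarios

Fix the data law $\mu$. A *scenario* is a finite sequence of pieces $(t_m,\rho_m)$, each a duration $t_m\ge0$ and a law $\rho_m$ with $D(\rho_m\|\mu)<\infty$. Its *cost* is $\sum_mt_mD(\rho_m\|\mu)$ and its total duration is $\tau$.

Let $z^l$ be the continuous path that starts at zero and has slope $E^{\rho_m}[f_l]$ on piece $m$. The deterministic counterpart of $S^l$ is
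$$s^l(t)=z^l(t)-\min_{u\le t}z^l(u).$$
Multiplying all durations by a constant multiplies the cost and the values of $s^l$ by that constant.

**Lemma 1.** *For a scenario of cost $c$ and any $\epsilon>0$, as $h\to\infty$,*
$$P^\mu\Big(\max_l\max_{k\le\tau h}\big|S_k^l/h-s^l(k/h)\big|\le\epsilon\Big)\ge e^{-(c+o(1))h}.$$

*Proof.* Let $Q$ be the product law under which $Y_k$ has law $\rho_m$ when $k/h$ lies in piece $m$. The scores are $\rho_m$-integrable, by their exponential moments and the finiteness of $D(\rho_m\|\mu)$. The strong law shows that the event $B$ in question has $Q(B)\to1$. Data processing gives
$$ch+O(1)=D(Q\|P^\mu)\ge-Q(B)\log P^\mu(B)-\log2.\qquad∎$$

### C. Exact MCUSUM Performance

We begin with false alarms. For $A\subseteq L_j$, consider the inequality
$$E^\mu\Big[\exp\sum_{l\in A}\theta_lf_l\Big]\le1.\tag{4}$$
Given an ordering $\pi$ of $L_j$, call $\theta\ge0$ *admissible for $\pi$* if (4) holds for each initial segment $A=\{\pi(1),\dots,\pi(m)\}$. Define
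$$\Theta_j(\mu)=\min_\pi\ \sup\Big\{\sum_{l\in L_j}\theta_l:\ \theta\text{ is admissible for }\pi\Big\}\in[0,\infty].$$

**Theorem 1.** *For every $h>0$,*
$$E^\mu[T_{d=j}]\ge e^{\Theta_j(\mu)h}/n_j!\,.$$
*If one $\theta\ge0$ satisfies (4) for all $A\subseteq L_j$, then $E^\mu[T_{d=j}]\ge\exp(h\sum_l\theta_l)$. Moreover,*
$$\lim_{h\to\infty}\frac1h\log\min_jE^\mu[T_{d=j}]=\lim_{h\to\infty}\frac1h\log E^\mu[T]=\min_j\Theta_j(\mu).$$

*Proof.* Fix $k$ and read the observations backwards. Let $\kappa_l$ be the least $m\le k$ with $\sum_{r=1}^mf_l(Y_{k-r+1})\ge h$, or $\infty$ if there is none. Then $S_k^l\ge h$ exactly when $\kappa_l\le k$. The set $A_r=\{l\in L_j:\kappa_l\ge r\}$ is determined by the first $r-1$ observations read. If $\theta$ is admissible for $\pi$, then
$$M_m=\prod_{r=1}^m\mathbf 1\{A_r\text{ is an initial segment of }\pi\}\exp\sum_{l\in A_r}\theta_lf_l(Y_{k-r+1})$$
is a nonnegative supermartingale with $M_0=1$. On the event $k\ge\kappa_{\pi(1)}\ge\dots\ge\kappa_{\pi(n_j)}$, we have $M_k\ge\exp(h\sum_l\theta_l)$. Markov's inequality and a union bound over $\pi$ give
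$$P^\mu\Big(\min_{l\in L_j}S_k^l\ge h\Big)\le n_j!\,e^{-\Theta_j(\mu)h}.$$
If (4) holds for all $A$, the indicators and the union bound can be omitted.

Restarting only lowers the statistics. Hence this probability also bounds the long-run frequency of type-$j$ alarms, which is $1/E^\mu[T_{d=j}]$ by the renewal theorem. Both inequalities follow.

For the converse, suppose $\Theta_j(\mu)<c<\infty$, and let $\pi$ attain the minimum. Let $\mathcal K$ be the set of $(x,c')$ for which some scenario with $n_j$ pieces and cost at most $c'$ satisfies
$$\sum_{m\ge r}t_mE^{\rho_m}[f_{\pi(r)}]\ge x_r,\qquad 1\le r\le n_j.$$
By convexity of relative entropy, $\mathcal K$ is a convex cone. We claim that $(\mathbf1,c)\in\mathcal K$.

If not, separation gives a nonzero $(\theta,\beta)$ with $\sum_r\theta_{\pi(r)}x_r\le\beta c'$ on $\mathcal K$ and $\sum_l\theta_l\ge\beta c$. The cone is stable under decreasing $x$ and increasing $c'$, so $\theta\ge0$ and $\beta\ge0$. Using only piece $m$ shows that $g=\sum_{r\le m}\theta_{\pi(r)}f_{\pi(r)}$ satisfies $E^\rho[g]\le\beta D(\rho\|\mu)$ for every $\rho$. For $b>0$ with $b\beta\le1$, take $d\rho\propto e^{bg}d\mu$. Then
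$$\log E^\mu[e^{bg}]=bE^\rho[g]-D(\rho\|\mu)\le0.$$
Thus $b\theta$ is admissible for $\pi$. Taking $b=1/\beta$, or letting $b\to\infty$ if $\beta=0$, contradicts $\Theta_j(\mu)<c$. This proves the claim.

The resulting scenario ends with $s^l(\tau)\ge1$ for every $l\in L_j$. Lengthen it slightly and apply Lemma 1. A block of $O(h)$ observations then triggers an alarm, from any initial state, with probability at least $e^{-(c+\epsilon)h}$, where $\epsilon$ is arbitrarily small. Independent blocks give $\limsup h^{-1}\log E^\mu[T]\le c$. Finally, (1) gives
$$E^\mu[T]\le\min_jE^\mu[T_{d=j}]\le J\,E^\mu[T].\qquad∎$$

The ordering records which statistic began to rise first. It appears because the recursions let each statistic choose its own starting time.

We next treat false isolation under $\mu=\nu_i$, where $i\ge1$. For $a>0$, let $V_i(a)$ be the infimum of the costs of scenarios such that, for some $j\ne i$,
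$$\min_{l\in L_j}s^l(\tau)\ge1\qquad\text{and}\qquad\min_{g\in L_i}s^g(t)\le a\quad\text{for all }t\le\tau.\tag{5}$$
The second constraint is not convex, because the statistic that holds back the correct rule can change over time. We show that boundedly many changes suffice.

A *pattern* consists of a type $j\ne i$, a number of pieces $M\le n_in_j$, a starting piece $b_l$ for each $l\in L_j$, and a *guard* $g_p\in L_i$ for each piece $p$. It imposes the following linear inequalities on increments $x_1,\dots,x_M$ of $z$:
$$\sum_{m=b_l}^Mx_m^l\ge1\quad(l\in L_j),\qquad\sum_{m=q}^rx_m^{g_p}\le a\quad\big(r\in\{p-1,p\},\ 1\le q\le r\big).\tag{6}$$

**Lemma 2.** *Let $z$ be linear between the points of a finite grid on $[0,\tau]$. Suppose that $s^l(\tau)\ge1$ for all $l\in L_j$, and that each grid cell has some $g\in L_i$ with $s^g\le a$ at both endpoints. Then there are grid points $u_0<\dots<u_M=\tau$ whose increments satisfy (6) for some pattern.*

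*Proof.* For each $l\in L_j$, mark a grid point at which $z^l$ is smallest. The path $z^l$ rises by at least one from there to $\tau$. The marks cut the time after the earliest of them into at most $n_j$ intervals.

Fix one guard for each cell. Within an interval, take the guard $g$ of the first cell. End the first piece at the right endpoint of the last cell in the interval that has guard $g$. Repeat on what remains. No guard is used twice, so each interval has at most $n_i$ pieces.

At both ends of each piece its guard has $s^g\le a$. Since $s^g(u)\ge z^g(u)-z^g(u')$ for $u'\le u$, this gives (6). ∎

**Proposition 1.** *The value $V_i(a)$ is the minimum, over the finitely many patterns, of the convex programs*
$$\inf\Big\{\sum_{m=1}^Mt_mD(\rho_m\|\nu_i):\ x_m=t_mE^{\rho_m}[f]\ \text{satisfy (6)}\Big\}.$$
*It is nonincreasing in $a$ and has finitely many discontinuities. It is continuous at $1$ if, for each $j\ne i$ and $g\in L_i$, some $\rho$ with $D(\rho\|\nu_i)<\infty$ satisfies*
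$$\Delta_j(\rho)>(E^\rho[f_g])^+.\tag{7}$$

*Proof.* Suppose a scenario satisfies (6). On piece $p$, the function $s^{g_p}$ is the maximum of zero and of affine functions that are at most $a$ at both ends. Hence (5) holds.

Conversely, given (5), apply Lemma 2 to a grid containing all kinks of $z$ and $s$ and all crossings of level $a$. Discard the time before $u_0$, and replace the laws within each new piece by their time average. This preserves the increments and does not raise the cost.

Each program is convex in the measures $t_m\rho_m$. Its value is therefore convex and nonincreasing in $a$, and has at most one discontinuity.

Now assume (7), and fix $\xi\in(0,1)$. Take a scenario satisfying (5) with $a=1+\epsilon$, and let $g$ be its guard at time $\tau$. Multiply the durations by $1-\xi$ and append the piece $(\xi/\Delta_j(\rho),\rho)$. The statistics of rule $j$ again end at or above one, and the second constraint in (5) now holds at level
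$$(1-\xi)(1+\epsilon)+\xi\,(E^\rho[f_g])^+/\Delta_j(\rho).$$
This is below one for small $\epsilon$. The cost rises by $O(\xi)$, so $V_i(1-)\le V_i(1+)+O(\xi)$. Let $\xi\to0$. ∎

**Theorem 2.** *If $\Delta_i(\nu_i)>0$, then*
$$V_i(1+)\le\liminf_{h\to\infty}\frac{\log F_i}{h}\le\limsup_{h\to\infty}\frac{\log F_i}{h}\le V_i(1-).$$

*Proof.* Write $P=P^{\nu_i}$. By (1) and (3), it suffices to prove these bounds for $-h^{-1}\log P(d\ne i)$.

Take a scenario satisfying (5) with $a<1$, and lengthen it by a factor $b\in(1,1/a)$. If the statistics follow it closely enough, a wrong rule stops before rule $i$. Lemma 1 gives the upper bound on letting $b\downarrow1$ and then $a\uparrow1$.

For the lower bound, fix $a>1$. By (2) and the moment assumption, the events
$$\{T>h^2\}\qquad\text{and}\qquad\Big\{\max_l\max_{k\le h^2}|f_l(Y_k)|>(a-1)h\Big\}$$
have probabilities smaller than every exponential in $h$. Suppose that neither occurs and that $d=j\ne i$. For every $k<T$, some $g\in L_i$ has $S_k^g<h$, and hence $S_{k+1}^g\le ah$.

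Lemma 2 therefore applies to the interpolated partial sums of the scores, with time and space divided by $h$. It gives a pattern and integers $k_0<\dots<k_M\le h^2$ such that the increments
$$x_m=h^{-1}\sum_{k_{m-1}<k\le k_m}f(Y_k)$$
satisfy (6).

Fix such a pattern and such integers, and let $B$ be the event that (6) holds. We use Csiszár's conditioning argument [14]. If $P(B)>0$, let $Q=P(\cdot\mid B)$. Let $\rho_m$ be the average of the marginals of $Q$ over $k_{m-1}<k\le k_m$, and put $t_m=(k_m-k_{m-1})/h$. Taking expectations in (6) shows that this scenario satisfies (6). Since $P$ is a product measure and relative entropy is convex,
$$-\log P(B)=D(Q\|P)\ge h\sum_mt_mD(\rho_m\|\nu_i)\ge hV_i(a).$$
The number of patterns and integer sequences is polynomial in $h$. Sum over them and let $a\downarrow1$. ∎

Some nondegeneracy is needed for the two bounds to agree. If two rules have identical lists, tie-breaking alone decides between them. Such cases are exceptional: by Proposition 1, the bounds agree for all but finitely many rescalings of the scores of rule $i$.

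Condition (7) also holds for the design simulated in [1, Sec. V]. For $i=1$ take $\rho$ Gaussian with mean $(5,5)$, and for $i=2$ take mean $(0.5,0.5)$.

**Corollary 1.** *Suppose that $\Delta_i(\nu_i)>0$ and that $V_i$ is continuous at $1$, for each $i\ge1$. Then*
$$\lim_{h\to\infty}\frac{\log F}{W}=\min\Big\{\min_j\Theta_j(\nu_0),\ \min_iV_i(1)\Big\}\cdot\min_{i\ge1}\max_j\Delta_j(\nu_i).$$
*If no score vanishes $\nu_0$-almost surely, this rate is positive exactly when*
$$\Delta_j(\nu_0)<0\ \text{ for all }j,\qquad\Delta_j(\nu_i)<\Delta_i(\nu_i)\ \text{ for all }i,j\ge1\text{ with }j\ne i.$$

*Proof.* The formula combines (3) with Theorems 1 and 2.

If some score of rule $j$ has negative mean under $\nu_0$, a small weight on it is admissible for every ordering. Otherwise the first nonzero weight in an ordering violates (4), by Jensen's inequality. Thus $\Theta_j(\nu_0)>0$ exactly when $\Delta_j(\nu_0)<0$.

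If $\Delta_j(\nu_i)\ge\Delta_i(\nu_i)$, a single piece with law $\nu_i$ satisfies (5) with $a=1$ at no cost. If this holds for no $j\ne i$, choose $c$ with $\max_{j\ne i}\Delta_j(\nu_i)^+<c<\Delta_i(\nu_i)$. Chernoff bounds show that, apart from an exponentially small probability, rule $i$ stops by time $h/c$ and no other rule does. Theorem 2 then gives $V_i(1)>0$. ∎

In particular, every statistic of a wrong rule may have positive drift. A positive rate requires only that the correct rule be faster.

## IV. Minimax Robust Quickest Change Diagnosis

We now use the exponents to design algorithms.

### A. Collectively Bounded Rules

The next result identifies the rules that lose nothing through misspecification.

**Proposition 2.** *If $\Delta_j(\nu)>0$ and $D(\nu\|\mu)<\infty$, then*
$$\Theta_j(\mu)\Delta_j(\nu)\le D(\nu\|\mu).$$
*Equality holds exactly when, for each ordering, there is an admissible $\theta$ that is supported on $\{l:E^\nu[f_l]=\Delta_j(\nu)\}$ and satisfies*
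$$\sum_l\theta_lf_l=\log\frac{d\nu}{d\mu}\qquad\mu\text{-almost surely}.$$

*Proof.* For admissible $\theta$, put $g=\sum_l\theta_lf_l$. The Gibbs variational inequality gives
$$\Delta_j(\nu)\sum_l\theta_l\le E^\nu[g]\le D(\nu\|\mu)+\log E^\mu[e^g]\le D(\nu\|\mu).$$
Each admissible set is thus compact, and its supremum is attained. Equality in the first step is the support condition. Equality in the other two means $g=\log(d\nu/d\mu)$. ∎

If the scores are linearly independent, this $\theta$ is unique, so (4) must hold for *every* subset. This motivates the following definition.

**Definition 1.** Rule $j$ is *collectively bounded at $\mu$* if some probability vector $\theta$ on $L_j$ satisfies (4) for all $A\subseteq L_j$.

The false alarm condition of [1] is the case in which $\theta$ is a point mass that depends only on the set containing $\mu$. Mei's rule [10] is the case of independent scores.

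### B. Asymptotically Robust Designs

**Theorem 3.** *Let $0<I<\infty$. Suppose that each rule $j$ is collectively bounded at every $\mu\in\bigcup_{i\ne j}\mathcal P_i$, and that for every $l\in L_j$,*
$$\inf_{\nu\in\mathcal P_j}E^\nu[f_l]\ge I,\qquad\sup_{\nu\in\mathcal P_j}E^\nu[e^{2|f_l|}]<\infty.$$
*With $h=\log\gamma$, the algorithm has $F\ge\gamma$ for all laws in the uncertainty sets, and*
$$\sup W\le\frac{\log\gamma}{I}+O\big(\sqrt{\log\gamma}\big).$$

*Proof.* Theorem 1 gives $F\ge\gamma$. Taylor's formula gives $E^\nu[e^{-sf_l}]\le e^{-sI+Cs^2}$ for $0<s\le1$, uniformly over $\nu\in\mathcal P_j$. Summing the minimum of one and (2) over $k$ gives, for small $s$,
$$E^\nu[T]\le1+\frac{sh+\log n_j+1}{sI-Cs^2}.$$
Take $s=h^{-1/2}$. ∎

Unlike dual stochastic boundedness, this condition can be met whatever the shape of $\mathcal P_0$. Consider a minimal exponential family with densities $\exp(\langle\vartheta,\phi\rangle-\psi(\vartheta))$, where $\psi$ is finite on $\mathbb R^N$. Gaussian mean models and strictly positive laws on a finite alphabet are examples.

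**Theorem 4.** *In such a family, let $\mathcal P_0$ be any compact set. For $j\ge1$, let $\mathcal P_j$ consist of the laws whose mean $E[\phi]$ lies in a polytope $K_j$ inside the mean parameter space. If the sets are disjoint, some design with finitely many scores satisfies the hypotheses of Theorem 3.*

*Proof.* Compactness gives $0<I<\infty$. Fix $j$, and consider scores of the form
$$f_w=\langle w,\phi\rangle-\min_{m'\in K_j}\langle w,m'\rangle+I.$$
They satisfy both moment conditions of Theorem 3.

Given $\mu\in\bigcup_{i\ne j}\mathcal P_i$, let $\nu$ minimise $D(\cdot\|\mu)$ over $\mathcal P_j$. Put $m=E^\nu[\phi]$ and $u=\vartheta_\nu-\vartheta_\mu$. The gradient of this relative entropy in the mean parameter is $u$. Hence $u$ lies in the cone
$$\mathcal C(m)=\{w:\langle w,m'-m\rangle\ge0\text{ for all }m'\in K_j\}.$$
There are finitely many such cones, all polyhedral, and the vectors $u$ form a bounded set. Cover that set with finitely many cubes of diameter $r\le1$. Give rule $j$ the score $f_w$ for each vertex $w$ of each intersection of a cube with a cone.

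Then $u=\sum_w\theta_ww$ for a probability vector $\theta$ supported on points $w\in\mathcal C(m)$ with $|w-u|\le r$. For these points, $f_w=\langle w,\phi-m\rangle+I$.

Fix a subset $A$, and put $p=\sum_{w\in A}\theta_w$ and $c=\sum_{w\in A}\theta_w(w-u)$. The corresponding sum over the complement of $A$ is $-c$, so $|c|\le r\min(p,1-p)$. Write
$$\ell=\log(d\nu/d\mu)=\langle u,\phi-m\rangle+D(\nu\|\mu).$$
Since $D(\nu\|\mu)\ge I$, we have $\sum_{w\in A}\theta_wf_w\le p\ell+\langle c,\phi-m\rangle$. As $\psi$ is Lipschitz on bounded sets,
$$\log E^\mu\Big[\exp\sum_{w\in A}\theta_wf_w\Big]\le\log E^\mu[e^{p\ell}]+C|c|,$$
where $C$ does not depend on $\mu$ or $r$.

The function $p\mapsto\log E^\mu[e^{p\ell}]$ is convex and vanishes at $0$ and $1$. By compactness and disjointness, its value at $1/2$ is at most $-b$, for some $b>0$ independent of $\mu$. It is therefore at most $-2b\min(p,1-p)$. Any $r\le\min(1,2b/C)$ now gives (4). ∎

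The mesh $r$ is fixed and does not depend on $\gamma$, yet discretisation causes no first-order loss. Each true log-likelihood ratio, up to a nonnegative constant, is an exact average of nearby misspecified scores.

The polytope assumption cannot simply be removed. Take $J=1$ and planar Gaussian means, with $\mathcal P_1$ a disc and $\mathcal P_0$ a larger concentric circle. By Theorem 1 and (3), a minimax design would give equality in Proposition 2 at every closest pair, with a common value $\Delta$ of $\Delta_1$.

Suppose that two such pairs had weights $\theta$ with the same support. Then the log-likelihood ratio of the first would have mean $I$ under the post-change law of the second, whereas that mean exceeds $I$. The infinitely many pairs thus need different supports, which no finite list provides.

The grid in Theorem 4 grows exponentially with $N$. For Gaussian observations with known post-change means, far fewer scores suffice. The construction is in the spirit of Kashin's representations [15].

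**Theorem 5.** *There is an absolute constant $C$ such that, for every $N$, there are $n\le CN$ vectors $w_1,\dots,w_n\in\mathbb R^N$ with the following property. Let $\mathcal P_j=\{\mathcal N(\varphi_j,\mathrm{Id})\}$ for $j\ge1$. Let $\mathcal P_0$ be any set of laws $\mathcal N(\varphi,\mathrm{Id})$, and suppose that $\delta=\sqrt{2I}>0$. Then the design in which rule $j$ has the scores*
$$f_l(y)=\delta\langle w_l,y-\varphi_j\rangle+\delta^2/2,\qquad1\le l\le n,\tag{8}$$
*satisfies the hypotheses of Theorem 3.*

*Conversely, let $J=1$ and let the pre-change means form the sphere of radius $\delta$ about $\varphi_1$. Then every asymptotically minimax design has at least $N+1$ scores.*

*Proof.* Each score in (8) has mean $I$ under $\mathcal N(\varphi_j,\mathrm{Id})$. Every competing mean has the form $\varphi_j-a\delta u$, with $|u|=1$ and $a\ge1$.

For a probability vector $\theta$, write $\theta(B)=\sum_{l\in B}\theta_l$ and $w_B=\sum_{l\in B}\theta_lw_l$. Suppose that $\sum_l\theta_lw_l=u$ and that $\langle u,w_l\rangle\ge0$ on the support of $\theta$. The logarithm of the left side of (4) is then
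$$\frac{\delta^2}{2}\Big(|w_A|^2-2a\langle u,w_A\rangle+\theta(A)\Big)\le\frac{\delta^2}{2}\Big(|w_{A^c}|^2-\theta(A^c)\Big).$$
It therefore suffices to find, for every unit $u$, such a $\theta$ with
$$|w_B|^2\le\theta(B)\quad\text{for all }B.\tag{9}$$

Draw the $w_l$ independently from $\mathcal N(0,\sigma^2\mathrm{Id})$. Let $\xi$ be standard normal, and put $q=P(\sigma\xi\ge1)$ and $m=qn/4$. By the Gaussian tail asymptotics, we can fix $\sigma$ so small that
$$P(7/8\le\sigma\xi\le1)\ge q,\qquad E\big[((\sigma\xi-1.1)^+)^2\big]\le10^{-4}q/4.$$
We show that the following two properties hold together with positive probability when $n/N$ is a large enough constant.

- (a) For all unit $u$ and $v$, at least $m$ indices satisfy both $\langle u,w_l\rangle\ge7/8$ and $\langle v,w_l-u\rangle\ge0$.
- (b) $G:=\sup_{|v|=1}\big(\sum_l((\langle v,w_l\rangle-1.1)^+)^2\big)^{1/2}\le0.08\sqrt m$.

For (a), write $v=su+v_\perp$ with $v_\perp\perp u$. Both inequalities hold if
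$$\langle u,w_l\rangle\ge7/8,\qquad s(\langle u,w_l\rangle-1)\ge0,\qquad\langle v_\perp,w_l\rangle\ge0.$$
By independence of orthogonal components, this has probability at least $q/2$. Intersections of two half-spaces have VC dimension $O(N)$, so the expected uniform deviation of their empirical frequencies is $O(\sqrt{N/n})$ [16, Sec. 8.3]. Hence (a) has probability at least $3/4$ when $n/N$ is large.

For (b), note that $G$ is the supremum of
$$X_{v,x}=\sum_lx_l(\langle v,w_l\rangle-1.1)$$
over unit $v$ and over $x\ge0$ with $|x|\le1$. Compare it with
$$X'_{v,x}=\sigma\langle\zeta,v\rangle+\sum_lx_l(\sigma\xi_l-1.1),$$
where $\zeta$ and the $\xi_l$ are independent standard Gaussians. The means agree. The increment variances of $X'$ exceed those of $X$ by $2\sigma^2(1-\langle x,x'\rangle)(1-\langle v,v'\rangle)\ge0$.

The Sudakov–Fernique inequality [17, Thm. 2.2.3] states that in this situation $E\sup X\le E\sup X'$. Thus $E[G]\le\sigma\sqrt N+0.01\sqrt m$, which is at most $0.02\sqrt m$ when $n/N$ is large. By Markov's inequality, (b) has probability at least $3/4$.

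Fix vectors satisfying (a) and (b), and fix a unit $u$. Consider probability vectors $\theta$ that are bounded by $1/m$ and supported on $\{l:\langle u,w_l\rangle\ge7/8\}$. Their means $\sum_l\theta_lw_l$ form a compact convex set. By (a), no hyperplane strictly separates this set from $u$, so some such $\theta$ has mean $u$.

If $p=\theta(B)\le1/2$, then $\sum_{l\in B}\theta_l^2\le p/m$. By (b) and the Cauchy–Schwarz inequality,
$$|w_B|\le1.1p+G\sqrt{p/m}\le\big(1.1/\sqrt2+0.08\big)\sqrt p\le\sqrt{3p/4}.$$
If $\theta(B)>1/2$, apply this bound to $A=B^c$:
$$|w_B|^2=1-2\langle u,w_A\rangle+|w_A|^2\le1-\tfrac74\theta(A)+\tfrac34\theta(A)=\theta(B).$$
This proves (9).

For the converse, Theorem 1 shows that a design either never stops or has $\log F=O(h)$. By (3) and Theorem 1, a minimax design therefore has $\Delta_1(\nu_1)>0$ and $\Theta_1(\mu)\Delta_1(\nu_1)\ge I$ for every $\mu\in\mathcal P_0$. By Proposition 2, the span of its scores contains $\delta\langle u,y-\varphi_1\rangle+\delta^2/2$ for every unit $u$. These functions span a space of dimension $N+1$. ∎

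Each score in (8) is the log-likelihood ratio of two Gaussian laws with identity covariance. When $J\ge CN$, repeating scores gives an MCUSUM algorithm in exactly the format of [1].

### C. Relationship to Existing Misspecified Bounds

The method of [1] cannot yield Theorem 5, even with longer lists and rescaled scores. Consider the sphere of pre-change means in that theorem, and a score $\langle w,y-\varphi_1\rangle+c$ with $c>0$.

At the mean $\varphi_1-\delta u$, a weight $\theta>0$ on this score alone satisfies (4) exactly when $\theta|w|^2/2\le\delta\langle w,u\rangle-c$. The rate it certifies is then at most
$$\theta c\le I\cos^2\angle(w,u).$$
For $N\ge2$, no finite list of such scores certifies the rate $I$ in every direction.

The spherical cap $\{u:\cos\angle(w,u)\ge\sqrt\epsilon\}$ has measure at most $e^{-\epsilon N/2}$ [18, Lemma 2.2]. Certifying even the rate $\epsilon I$ in this way therefore takes at least $e^{\epsilon N/2}$ such scores, while $O(N)$ of them attain $I$ collectively.

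## V. Example

Let $N=2$, $J=1$ and $\delta=1$, and suppose the pre-change mean may be any point at distance at least one from $\varphi_1$. We use the scores (8), with the $w_l$ at the vertices of a regular polygon circumscribed about the unit circle.

*Three statistics.* Take $w_1=(1,\sqrt3)$, $w_2=(1,-\sqrt3)$ and $w_3=(-2,0)$. Every unit vector is an average of these. Hence the non-recursive algorithm that requires all three sums to exceed $h$ over a common window is asymptotically minimax.

The recursive algorithm is not. Take the pre-change mean $\varphi_1-(1,0)$ and the ordering $(3,1,2)$. Admissibility forces $\theta_3=0$ and $\theta_1\le1/4$, together with
$$(\theta_1+\theta_2)^2+3(\theta_1-\theta_2)^2\le\theta_1+\theta_2.$$
These give $\theta_1+\theta_2\le3/4$. By Theorem 1 and (3), recursion loses at least a quarter of the rate.

*Twelve statistics.* Put $\kappa=2-\sqrt3$. Each unit $u$ lies in the triangle formed by the nearest vertex of the dodecagon and its two neighbours. These three vertices satisfy $\langle u,w_l\rangle\ge\cos45^\circ/\cos15^\circ=1-\kappa$, and they lie in a disc of squared radius $\kappa$.

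Let $\theta$ be the barycentric weights of $u$, and write $w_B=pu+c$ with $p=\theta(B)$. The vector $c$ is the covariance under $\theta$ of $w_l$ and $\mathbf 1\{l\in B\}$. Hence $|c|^2\le\kappa p(1-p)$ and $\langle u,c\rangle\le\kappa(1-p)$, so
$$|w_B|^2\le p^2+3\kappa p(1-p)\le p.$$
Thus (9) holds, and twelve CUSUM recursions are asymptotically minimax against the entire exterior of the disc.

## VI. Conclusion

We determined the error exponents of misspecified MCUSUM algorithms, including the effects of staggered starting times and of the race between rules. The exponents show that misspecified statistics can jointly attain the optimal rate where no single one certifies it. This gives finite recursive minimax algorithms for pre-change sets of arbitrary shape.

The constant in Theorem 5 is large and its vectors are random, so an explicit linear-size design would be useful. As in [1], [2], false isolation is measured for a change at the start of monitoring. Later changes, which are known to be troublesome for the MCUSUM algorithm [5], are not covered.
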